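# Global Convergence under Uncorrected Sampler Mismatch in Tabular RLVR

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with verifiable rewards (RLVR) sometimes samples with a temperature or truncation that the learner ignores. The update is then biased, and the bias feeds on itself. We determine where such training ends for tabular softmax policies on a finite token tree, with deterministic rewards, a group-mean baseline, and plain gradient steps.

At every temperature $T\le1$, uncorrected training without truncation converges almost surely to the optimal reward. This holds for every initialization, constant learning rate, and group size $G\ge2$. Only $O(\log t)$ suboptimal responses are sampled in $t$ steps, with a constant that depends on the run. The result extends to top-$k$ sampling when no reward value is reachable through $k$ tokens of one prefix, even if the initial sampler cannot produce an optimal response.

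Top-$p$ and min-$p$ instead stop all updates in finite time, and a flatter sampler, uniform mixing, can lock in a suboptimal response. Finally, for $T<1$ without truncation and with a unique optimal response, entropy vanishes along the optimal path and stays bounded below on average at every other prefix. Every suboptimal response is then sampled $\Theta(\log t)$ times.

## 1 Introduction

A policy gradient is unbiased when the learner differentiates the distribution that produced its rollouts. A sampler that cools or truncates this distribution adds a drift, toward the sampler after promising prefixes and away from it after poor ones (Marek and Ryabinin, 2026). Wang, Steeves and Liu (2026) find the sign of the drift's first-order effect on entropy. They also show that the drift can accelerate in a two-level model, and they observe entropy explosions and loss of accuracy in language models.

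These results leave open whether the drift changes the destination of training, and there is reason to expect that it does. Suppose a prefix is better than average, but its best continuation has small probability $\pi_a$. At temperature $T<1$, the reward signal raises that token's logit at a rate of order $\pi_a^{1/T}$, while the drift lowers it at a rate of order $\pi_a$. For a rare enough token the drift wins, however close $T$ is to one. Under top-$k$ the token may receive no signal at all.

We show that, in the tabular model, these traps are temporary. They need a positive net advantage at the prefix, and the group-mean baseline withdraws it quickly enough as the policy settles. The main difficulty is to prove that the policy settles at all, because the baseline couples every subtree to every other and expected reward need not increase. Our contributions, all in the setting of Section 2, are:

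- Almost-sure global convergence with logarithmic regret for uncorrected training at every $T\le1$, with or without top-$k$, the latter under a condition on tied rewards (Section 3.1).
- Finite-time freezing under top-$p$ and min-$p$, which for distinct rewards completes the classification of these samplers, and a counterexample for a flatter sampler (Section 3.2).
- The long-run pattern of entropy and exploration for untruncated sampling at $T<1$ with a unique optimum (Section 3.3).

## 2 Setup

**Responses and policies.** We fix one prompt. Its responses form the leaves $\mathcal Y$ of a finite tree of depth at most $L$. Each internal node, or *prefix*, offers between $2$ and $V$ tokens. We write $sa$ for the child of $s$ along token $a$, and $s\preceq y$ when $y$ passes through $s$. Rewards $r:\mathcal Y\to[0,1]$ are deterministic and nonconstant, with maximum $r^*$. Each prefix has its own logits $z_t(s)$, normalized to sum to zero, and $\pi_t(\cdot\mid s)=\mathrm{softmax}(z_t(s))$.

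**Samplers.** Let $\beta=1/T\ge1$ and $\tau_t(\cdot\mid s)\propto\pi_t(\cdot\mid s)^\beta$. Rank the tokens by logit, breaking ties in a fixed order, and apply three filters:

1. Top-$k$ keeps the first $k$ tokens.
2. Top-$p$ keeps the shortest initial segment of these whose renormalized $\tau$-mass is at least $p$.
3. Min-$p$ keeps the remaining tokens with $\tau_a\ge p_{\min}\max_b\tau_b$.

The sampler $\mu_t(\cdot\mid s)$ is $\tau_t(\cdot\mid s)$ renormalized on the kept tokens. The same symbols denote the induced laws on responses. Thus $\mu_t(s)$ is the probability of passing through $s$, and $\mu_t(r<\theta\mid s)$ refers to generation continued from $s$.

**The uncorrected update.** Step $t$ draws $y_1,\dots,y_G$ independently from $\mu_t$, with $G\ge2$, and sets

$$
z_{t+1}(s)=z_t(s)+\sum_{i:\,s\prec y_i}A_i\big(e_{a_i}-\pi_t(\cdot\mid s)\big),\qquad A_i=\eta\,\omega\,\big(r(y_i)-\bar r\big). \tag{1}
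$$

Here $a_i$ is the token of $y_i$ at $s$, $\bar r$ is the group's mean reward, and $\eta>0$ is constant. The weight $\omega>0$ is a fixed symmetric function of the group. It can express standard-deviation normalization (Shao et al., 2024) and division by the group's token count. The update preserves the sum of the logits. A group is *informative* if its rewards are not all equal, and other groups change nothing.

**Mismatch drift.** Let $J$, $\bar Q$ and $Q_a$ be the sampler's mean reward from the root, from $s$, and from $sa$. For $\omega\equiv1$, the expected increment of the logit of $a$ at $s$ is

$$
\eta(G-1)\,\mu(s)\,\big[\mu_a(Q_a-\bar Q)+(\bar Q-J)(\mu_a-\pi_a)\big]. \tag{2}
$$

The second term is the drift. Through $J$, its sign depends on the whole tree.

## 3 The Long-Run Effect of Mismatch Drift

### 3.1 Convergence under temperature and top-$k$

If all kept tokens at the root end the response with the same reward, no update occurs. Top-$k$ therefore needs a restriction on ties.

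**Definition 1.** The *tie condition* holds if, at every prefix with more than $k$ tokens, each reward value is reachable through fewer than $k$ of them.

Without truncation the condition holds for all rewards, including binary ones. With distinct rewards it holds for every $k\ge2$.

**Theorem 1 (Global convergence).** *Let $T\le1$, $p=1$ and $p_{\min}=0$, and assume the tie condition. If $T=1$, assume also that $\omega$ is constant. For every initialization, $\eta>0$ and $G\ge2$, almost surely*

$$
\mu_t(r=r^*)\to1\qquad\text{and}\qquad\pi_t(r=r^*)\to1,
$$

*and the first $t$ groups contain $O(\log t)$ suboptimal responses. The implied constant may depend on the run.*

*Proof idea.* Let $\theta$ be the highest reward whose sampling probability does not tend to zero.

First, a response that wins against otherwise tied samples gains on every response outside its group (Lemma 1). Better responses therefore have a chance to take over whenever they are about as likely as worse ones. Since they never take over, the extent to which they lift the baseline above $\theta$ is almost summable (Lemma 2).

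Second, this control suffices for an induction from the leaves. At each prefix visited infinitely often, the probability of reaching reward at least $\theta$ tends to zero or one (Lemma 3). At the root it tends to one, and the probability of a lower reward is summable to every power above one.

Third, this decay makes the drift too weak to suppress a better response forever (Lemma 4). Hence $\theta=r^*$. The full proof is in Appendices A.1–A.5. $\square$

### 3.2 Which samplers fail

Top-$p$ and min-$p$ put a floor under the probability of every kept token. This changes the outcome.

**Theorem 2 (Freezing).** *Let $T\le1$, and let $p<1$ or $p_{\min}>0$. For any $k$, rewards, weight $\omega$, and initialization, almost surely only finitely many groups are informative. After the last one, all responses in the sampler's support have the same reward.*

With binary rewards, the sampler thus ends with success probability exactly zero or one.

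**Corollary 1 (Classification).** *Let the rewards be distinct and $T\le1$, with $\omega$ constant if $T=1$. Training converges almost surely to the optimum from every initialization if and only if $k\ge2$, $p=1$ and $p_{\min}=0$.*

*Proof.* Theorem 1 gives sufficiency. In every other case, logits that favor a suboptimal response strongly enough make the sampler deterministic, so no update occurs. $\square$

All these samplers are sharper than the policy in the sense of Wang, Steeves and Liu (2026). A flatter sampler can fail even though it samples every response at a constant rate.

**Proposition 1 (Uniform mixing can trap).** *Let $\omega\equiv1$ and $\mu(\cdot\mid s)=(1-\epsilon)\pi(\cdot\mid s)+\epsilon\,\mathrm{Unif}$ with $0<\epsilon<1$. There is a tree of depth two on which, for every $\eta$ and $G$, some initialization makes $\pi_t$ converge to a suboptimal response with probability at least $0.99$.*

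### 3.3 Where entropy ends up

The first-order sign law says that a sharper sampler flattens prefixes with negative advantage. Under cooling this effect is permanent, and it keeps the entire tree in use.

**Theorem 3 (Entropy and exploration).** *Let $T<1$ without truncation, and let the optimal response $y^*$ be unique. Almost surely:*

1. *entropy tends to zero at every prefix of $y^*$;*
2. *every other prefix is visited infinitely often, and the running average of its entropy over these visits has a positive lower limit;*
3. *every suboptimal response is sampled $\Theta(\log t)$ times in the first $t$ steps.*

Part 3 is an effect of the drift. Under exact sampling with constant $\omega$, take a prefix off the optimal path whose two tokens end the response with different rewards. The worse response is sampled only $O(\log\log t)$ times (Appendix A.8).

## 4 Implications for Practice

For the samplers of Theorem 1, drift alone cannot cause a permanent loss of reward in this model. An explanation of such a loss needs a further ingredient, such as shared parameters, masking, an adaptive optimizer, or a finite budget. High entropy on failed continuations is also compatible with convergence, so it is worth logging separately from entropy on successful ones.

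The results are asymptotic. They allow long transients and do not argue against correcting mismatch in large models. They do not cover $T>1$, per-response length weights, or top-$k$ alone when the tie condition fails.

## 5 Related Work

**Convergence of policy gradient.** The closest results are on-policy. Mei et al. (2024) prove almost-sure convergence for bandits at any constant learning rate. Robertson et al. (2025) extend this to ties and finite-horizon MDPs. Both allow random rewards, which we do not. From this literature we borrow conservation of the logit sum, the comparison of cumulative progress with noise, and Borel–Cantelli comparisons between actions. Showing that a process can reach a region and then stay there is standard in stochastic approximation (Benaïm, 1999).

**Baselines and mismatch.** Marek and Ryabinin (2026) isolate the drift in (2) and remove it by score centering. Wang, Steeves and Liu (2026) analyze its effect on entropy, and their model is our starting point.

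For stale samplers in bandits, Arnal et al. (2025) and Wang, Chen, Li and Ding (2026) prove convergence results for expected uncorrected updates. The latter also show that staleness can help. Bai, Yao and Zhang (2026) prove tabular convergence of a population flow with token-level ratios and KL regularization. Cao, Yuan and Xie (2026) show that, for a fixed behavior policy, consistency requires trajectory weights or KL regularization. Our sampler follows the learner, so their obstruction does not apply. Proposition 1 uses the squeezing effect of negative gradients described by Ren and Sutherland (2025).

We are not aware of an earlier global convergence theorem for sampled, uncorrected updates under cooling or truncation on token trees.

## 6 Conclusion

Mismatch drift can outweigh the reward signal at a prefix without changing the limiting reward. In tabular RLVR with a group-mean baseline, cooling preserves global convergence, as does top-$k$ under the tie condition. Top-$p$ and min-$p$ freeze training, and uniform mixing can trap it. Temperatures above one and finite-time guarantees remain open here.

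## References

- Arnal, Narozniak, Cabannes, Tang, Kempe and Munos (2025). Asymmetric REINFORCE for off-policy reinforcement learning. arXiv:2506.20520.
- Bai, Yao and Zhang (2026). Enabling token-wise importance sampling in off-policy RLVR with proximal KL regularization. arXiv:2610.18738.
- Benaïm (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*.
- Cao, Yuan and Xie (2026). Anatomy of off-policy policy gradient. arXiv:2610.25725.
- Marek and Ryabinin (2026). Score centering stabilizes off-policy reinforcement learning. arXiv:2609.20807.
- Mei, Dai, Agarwal, Vaswani, Raj, Szepesvári and Schuurmans (2024). Small steps no more. *NeurIPS*.
- Ren and Sutherland (2025). Learning dynamics of LLM finetuning. *ICLR*.
- Robbins and Siegmund (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*.
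- Robertson, Chu, Dai, Schuurmans, Szepesvári and Mei (2025). REINFORCE converges to optimal policies with any learning rate. *NeurIPS*.
- Shao et al. (2024). DeepSeekMath. arXiv:2402.03300.
- Wang, Chen, Li and Ding (2026). Fine-tuning on self-generated and reward-weighted data. arXiv:2609.36945.
- Wang, Steeves and Liu (2026). A sign law for entropy drift under sampler mismatch in RLVR. arXiv:2610.34044.
- Williams (1991). *Probability with Martingales*. Cambridge University Press.

## A Proofs and Examples

### A.1 Preliminaries

Sections A.1–A.5 assume the hypotheses of Theorem 1. Constants $c,C>0$ are deterministic and may change between lines, while $O(\cdot)$ and $o(\cdot)$ are pathwise. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history before group $t$, and $\Delta$ for a one-step increment. At a fixed prefix $s$ we use $z_a,\pi_a,\tau_a,\mu_a$ for the local quantities and put $d=\mu_t(s)$. There are finitely many groups, so the total positive advantage of an informative group lies in a fixed interval $[\alpha_-,\alpha_+]\subset(0,\infty)$.

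**Sampler facts.**

- **(S1)** If $z_b\le z_a-K$ with $K>0$, then $\mu_b\le e^{-K}\mu_a$. Also $\mu_a,\tau_a\le e^{\beta(z_a-\max z)}\le\min\{V\pi_a,(V\pi_a)^\beta\}$.
- **(S2)** Always $\pi_a^\beta\le\tau_a$ and $\mu_a\le V\tau_a$. A kept token has $\mu_a\ge\tau_a$.
- **(S3)** If $b$ is dropped, then for every reward value $\theta$ some kept token $a$ has $\pi_a\ge\pi_b$ and cannot reach $\theta$. This follows from the tie condition.

They imply

$$
\tau(y)\le\mu(r\ne\theta)\qquad\text{whenever } r(y)\ne\theta. \tag{3}
$$

Indeed, if all tokens of $y$ are kept, use (S2). Otherwise apply (S3) to its first dropped token $b$, at prefix $s$, to get $\mu(sa)\ge\tau(sa)\ge\tau(sb)\ge\tau(y)$.

**Martingale facts** (Williams, 1991; Robbins and Siegmund, 1971). The following hold almost surely.

- **(M1)** For uniformly bounded $X_j$ determined by step $j$,
$$\sum_{j<t}(X_j-\mathbb E_jX_j)=O(1)+o\Big(\sum_{j<t}\mathbb E_jX_j^2\Big).$$
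In particular, if $X_j\ge0$, then $\sum_{j<t}X_j=(1+o(1))\sum_{j<t}\mathbb E_jX_j+O(1)$.
- **(M2)** A bounded adapted sequence $Y_t$ converges on the event $\sum_t(\mathbb E_t\Delta Y_t)_+<\infty$.
- **(M3)** For any event $E$ of the process, $\mathbb P_t(E)\to\mathbf 1_E$.

**Live nodes and thin sequences.** A node is *live* if it is visited infinitely often. By (M1), this is equivalent to $\sum_t\mu_t(s)=\infty$. If $s$ is live and $sa$ is not, then $\mu_t(a\mid s)\to0$, because this sequence changes only at visits to $s$ and is summable over those visits.

A bounded sequence $\epsilon_t\ge0$ is *thin at $s$* if

$$
\sum_t\mu_t(s)\,\epsilon_t^{1+\gamma}<\infty\qquad\text{for every }\gamma>0.
$$

Finite sums of thin sequences are thin. A sequence that is thin at the root is thin everywhere. If $\epsilon_t$ is thin at $sa$, then $\mu_t(a\mid s)\epsilon_t$ is thin at $s$.

Some sets below, such as the live children of a prefix, depend on the whole trajectory. They have finitely many possible values. We always fix a value, define our processes using that deterministic value, and conclude on the event that it is the true one.

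### A.2 A sole winner gains on every absent response

**Lemma 1.** *Suppose a group consists of $y^+$ and $G-1$ responses with a common lower reward. Let $q(v)$ be the fraction of the latter that pass through $v$. For $v\prec y^+$, let $v^+$ be the next node on $y^+$, and put*

$$
I(s)=\sum_{s\preceq v\prec y^+}\big(1-q(v^+)\big)\big(1-\tau(v^+\mid v)\big)^2.
$$

*Then no token of $y^+$ falls in rank, and $\Delta\log\tau(y^+)\ge cI(\mathrm{root})$. If a response $y$ outside the group branches from $y^+$ at $s$, then*

$$
\Delta\log\frac{\tau(y)}{\tau(y^+)}\le-cI(s).
$$

*Proof.* Let $\alpha$ be the advantage of $y^+$. At $v\prec y^+$, with $v^+=va$ and $b\ne a$, update (1) gives

$$
\begin{aligned}
\Delta(z_a-z_b)&=\alpha\big[(1-q(v))(1-\pi_a+\pi_b)+q(v)-q(va)+q(vb)\big]\\
&\ge\kappa_v+\tfrac32\alpha\,q(vb),
\end{aligned}\tag{4}
$$

where $\kappa_v=\frac\alpha2(1-q(va))(1-\pi_a)$. We used $q(v)-q(va)\ge q(vb)$. Thus $a$ does not fall in rank, and $\Delta\log\tau_a\ge(1-\tau_a)(1-e^{-\beta\kappa_v})$. By (S1), $1-\pi_a\ge(1-\tau_a)/V$. Hence both $\kappa_v$ and $\Delta\log\tau_a$ are at least $c(1-q(va))(1-\tau_a)^2$. Summing proves the bound for $y^+$.

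Now let $y$ leave $y^+$ through $sb$. At a prefix $v$ with $sb\preceq v\prec y$, let $a$ be the token of $y$ and put $\ell_v=q(v)-q(va)$. For $a'\ne a$,

$$
\Delta(z_a-z_{a'})=\alpha\big[q(va')-q(va)+q(v)(\pi_a-\pi_{a'})\big]\le\alpha\ell_v(1+\pi_a).
$$

Concavity of log-softmax gives

$$
\Delta\log\tau_a\le\beta\alpha\ell_v(1-\tau_a)(1+\pi_a)\le\tfrac32\beta\alpha\ell_v.
$$

The last step is clear for $\pi_a\le1/2$ and otherwise follows from $\tau_a\ge\pi_a$. Since $q(y)=0$, the $\ell_v$ sum to $q(sb)$. So $\log\tau(y\mid sb)$ rises by at most $\frac32\beta\alpha q(sb)$, which the last term of (4) at $s$ cancels. The remaining terms give $-cI(s)$. $\square$

### A.3 Better responses seldom lift the baseline

Fix a reward value $\theta$ and put $U_t=\mu_t(r>\theta)$ and $D_t=\mu_t(r<\theta)$.

**Lemma 2.** *For every $B\ge1$, almost surely on $\{U_t\to0\}$, the sequence $\varepsilon_t=U_t\mathbf 1[D_t\le BU_t]$ is thin at the root.*

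*Proof.* Fix $\gamma>0$, an integer $n$, and a small $\xi>0$. Constants may depend on $B$, but depend on $\xi$ only where indicated. Let $\sigma$ be the first time at or after $n$ with $U\ge\xi/2$.

Start at $t\in[n,\sigma)$ with $\varepsilon_t>0$, and let $y^+$ be the most likely response with reward above $\theta$. Call $y\ne y^+$ a *rival* if $r(y)\ne\theta$, and put $\rho(y)=\tau(y)/\tau(y^+)$. By (S2) and (3), initially $\tau(y^+)\ge c\varepsilon_t$ and $\rho(y)\le C$. While $y^+$ is in the sampler's support, (S2) gives

$$
D+U\le\mu(y^+)\Big(1+V^L\sum_{\text{rivals }y}\rho(y)\Big). \tag{5}
$$

Call a group *clean* if it contains $y^+$ once and its other members have reward $\theta$ and sampling probability at least $\xi$.

Consider a clean group before $\sigma$, and let $s^*$ be the last prefix that $y^+$ shares with another member. Since $\mu(s^*)\ge\xi$, we have $\tau(y^+\mid s^*)\le\mu(y^+\mid s^*)\le1/2$. Hence $I(s)\ge(2L)^{-2}$ for $s\preceq s^*$. If a rival with $\rho(y)\ge\xi$ branches at a later prefix $s$, then $\tau(y^+\mid s)\le1/(1+\xi)$, so $I(s)\ge(\xi/(2L))^2$.

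By Lemma 1, each clean group therefore:

- keeps $y^+$ in the support and raises $\log\tau(y^+)$ by at least $c$;
- increases no $\rho(y)$, and lowers $\log\rho(y)$ by at least $c\xi^2$ when $\rho(y)\ge\xi$.

During a run of clean groups before $\sigma$, (5) gives $D+U\le C\xi$. A group is then clean with probability at least $G\mu(y^+)(1-C\xi)$, and informative with probability at most $G(D+U)$. So the next informative group is clean with probability at least

$$
\frac{1-C\xi}{1+V^L\sum_y\rho(y)}.
$$

This is always at least $c$. After a number of clean groups bounded in terms of $\xi$, it is at least $1-C\xi$. Since $\tau(y^+)$ grows geometrically, the run reaches $\sigma$ within $m_t=\lceil C\log(2/\varepsilon_t)\rceil$ clean groups.

Let $E_t$ be the event that $n\le t<\sigma<\infty$, $\varepsilon_t>0$, group $t$ is informative, and at most $m_t$ of the groups $t,\dots,\sigma-1$ are informative. For $\xi$ small enough in terms of $\gamma$, we have shown at each starting time that

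$$
m_t^{-2}\,\mathbb P_t(E_t)\ge c(\xi)\,\varepsilon_t\,m_t^{-2}(1-C\xi)^{m_t}\ge c(\xi,\gamma)\,\varepsilon_t^{1+\gamma}.
$$

On $E_t$, group $t$ is the $j$-th last informative group before $\sigma$ for some $j\le m_t$. Therefore $\sum_tm_t^{-2}\mathbf 1_{E_t}\le\sum_jj^{-2}$. Taking expectations shows that $\sum_{n\le t<\sigma}\varepsilon_t^{1+\gamma}<\infty$ almost surely. On $\{U_t\to0\}$, some $n$ has $\sigma=\infty$. $\square$

We will use the lemma through the inequality

$$
U_t\le D_t/B+\varepsilon_t. \tag{6}
$$

### A.4 A zero–one law at every prefix

**Lemma 3.** *Almost surely on $\{U_t\to0\}$, every live node $s$ is of one of two kinds:*

- *empty: $\mu_t(r\ge\theta\mid s)\to0$;*
- *full: $\mu_t(r<\theta\mid s)$ tends to zero, is thin at $s$, and satisfies $\sum_{j<t}\mu_j(s)\mu_j(r<\theta\mid s)=O(\log t)$.*

*Proof.* We use induction from the leaves, where the claim is trivial. At a live prefix $s$, let $P$ be the tokens leading to live full children and $W$ the other tokens. Define

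$$
x=\pi(W),\qquad w=\mu(W),\qquad u=\mu(r>\theta\mid s),\qquad \nu=\sum_{a\in P}\mu_a\,\mu(r<\theta\mid sa).
$$

Let $f$ be the sampler's mass on tokens whose children are not live, so that $\sum_td_tf_t<\infty$.

By induction, $\nu$ has the three properties that define a full node, and $\mu(r<\theta\mid s)\le w+\nu$. If $W=\emptyset$, then $s$ is full. If $\mu_t(P)\to0$, then $s$ is empty. We assume neither, and prove the three properties for $w$.

**Step 1: $\liminf x_t=0$.** Fix $\delta\in(0,1)$ and $n$, and set

$$
K_0=\log(V|\mathcal Y|/\delta),\qquad K_1=V(K_0+\alpha_+),\qquad M=V(K_0+K_1),
$$

$$
\delta_1=(\delta e^{-M}/V)^\beta/|\mathcal Y|,\qquad \xi=\delta_1/|\mathcal Y|.
$$

Let $E$ be the event that $s$ is live, $\mu_t(P)\ge\delta$ infinitely often, and the following holds for all $t\ge n$:

> $(*)$ $x\ge\delta$ and $U<\xi$. For generation from $s$, the statements "the token at $s$ is in $P$" and "$r\ge\theta$" disagree with probability less than $\xi$.

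The disagreement probability tends to zero by induction, so it suffices to show $\mathbb P(E)=0$.

Start at a time $t_0\ge n$ with $\mu(P)\ge\delta$. Fix $\ell=\max_Pz-K_1$ at this time, and write $\Sigma_S=\sum_{a\in S}(z_a-\ell)_+$. By (S1), $\max z\le\max_Pz+K_0$, so initially

$$
\text{some token of }P\text{ is kept},\qquad\Sigma_P\ge K_1,\qquad\Sigma_W\le M. \tag{7}
$$

Whenever (7) holds, the top token of $P$ is kept, has logit at least $\ell+K_0+\alpha_+$, and has $\pi$-probability at least $e^{-M}/V$.

Assume $(*)$ and (7). Let $y'$ be the most likely response of the whole tree. Then $\mu(y')\ge1/|\mathcal Y|$, so $r(y')\le\theta$. Choose a response $y$ through $s$ with $\mu(y\mid s)\ge\delta_1$ as follows.

- If $r(y')<\theta$, take the most likely response through the top token of $P$. By $(*)$, $r(y)\ge\theta$.
- If $r(y')=\theta$, take the most likely response through the top token of $W$ if that token is kept, and otherwise through the token that (S3) supplies for it. In both cases $r(y)\ne\theta$.

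By $(*)$, whichever of $y,y'$ passes through $s$ uses a token of $P$ exactly when its reward is at least $\theta$. If $r(y)>\theta$, then $y'$ avoids $s$, since otherwise $U\ge\delta_1/|\mathcal Y|=\xi$. Hence the group $(y,y',\dots,y')$ moves $z(s)$ by one of

$$
\alpha(e_a-\pi),\qquad\alpha(\pi-e_b),\qquad\alpha(e_a-e_b),
$$

with $a\in P$, $b\in W$ and $\alpha\in[\alpha_-,\alpha_+]$.

The tokens $a$ and $b$, and the top token of $W$, have logits at least $\max_Pz-K_0\ge\ell+\alpha_+$. So none of these moves lowers $\Sigma_P$, and they lower $\Sigma_W$ by at least $\alpha\delta/V$, $\alpha\pi(P)$ and $\alpha$, respectively. The first and third moves leave $a$ kept. Under the second, no token overtakes the top token of $P$. Thus (7) persists, and $\Sigma_W$ falls by an amount bounded below in terms of $\delta$.

Consequently there is an $m=m(\delta)$ such that, on $E$, the next $m$ visits to $s$ cannot all be of this form. While $(*)$ and (7) hold, a visit is of this form with conditional probability at least $q_0=\delta_1|\mathcal Y|^{1-G}/G$. Therefore $\mathbb P_{t_0}(E)\le1-q_0^m$. On $E$ there are infinitely many such $t_0$, so (M3) gives $\mathbb P(E)=0$.

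**Step 2: a potential that contracts when $x$ is small.** For $K\ge\log V$ and $\lambda>0$, to be chosen, define

$$
\Gamma_b=\sum_{a\in P}(z_a-z_b+K)_+,\qquad\Phi=\sum_{b\in W}e^{-\lambda\Gamma_b}.
$$

With $g=(\max_Pz-\max_Wz)_+$, we have $g\le\min_b\Gamma_b\le V(g+K)$ and $e^{-g}/V\le x\le Ve^{-g}$. Hence, for fixed $K$ and $\lambda$,

$$
cx^{\lambda V}\le\Phi\le Cx^\lambda. \tag{8}
$$

Suppose $x\le x_0<1/V$. Fix $b\in W$, and put $S=\{a\in P:z_a\ge z_b-K\}$ and $h=\mathbf 1_{S^c}+|S|e_b$. Because logit increments sum to zero,

$$
\Delta\Gamma_b\ge X:=\sum_{a\in S}\Delta(z_a-z_b)=\sum_{i:\,s\prec y_i}A_i\big(\langle h,\pi\rangle-h_{a_i}\big).
$$

We have $1\le h\le V$ on $S^c$. Also $\pi(P\setminus S)\le x$ and, by (S1), $\mu(P\setminus S)\le Ve^{-K}w$. In particular $x\le\langle h,\pi\rangle\le2Vx$.

Let $\bar A_a$ be the mean of $A_1$ when $y_1$ is generated through $sa$, and let $\bar A=\sum_a\mu_a\bar A_a$. Then

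$$
\mathbb E_tX=GdF,\qquad F=\bar A\langle h,\pi\rangle-\sum_a\mu_ah_a\bar A_a.
$$

Put $R=w+xu+xD$. We claim that for large $t$ and small $x_0$,

$$
F\ge cR-Cx(U+w+\nu)-Ce^{-K}w-Cf, \tag{9}
$$

with constants independent of $K$.

*Case $T<1$.* The advantage $A_1$ can be negative only if $r(y_1)<\theta$ or another reward exceeds $\theta$. If no other reward exceeds $\theta$, then $A_1\ge c$ when $r(y_1)>\theta$, and also when $r(y_1)\ge\theta>r(y_2)$. Hence

$$
\bar A\ge c(u+D)-C(U+w+\nu).
$$

A live child $sa$ with $a\in W$ is empty. So, given $sa$, with probability at least $1-GD-o(1)$ the sample $y_1$ is the only one below $\theta$. Eventually, then, $\bar A_a\le-c+CD$. Bounding $\bar A_a$ by $C$ on the other tokens of $S^c$ gives (9) with an extra term $-CDw$. Since $w\le(Vx)^\beta$ and $\beta>1$, the term $cxD$ absorbs it when $x_0$ is small.

*Case $T=1$ with constant $\omega$.* Now $\bar A_a$ is a fixed positive multiple of $Q_a-J$, so $F$ is that multiple of

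$$
(\bar Q-\theta)\langle h,\pi\rangle+\sum_a\mu_ah_a(\theta-Q_a)+(\theta-J)\langle h,\pi-\mu\rangle.
$$

Distinct rewards are separated by a constant. The first term is therefore at least $cxu-Cx(w+\nu)$, and the second is eventually at least $cw-Cf-Ce^{-K}w$.

For the third term, take $a\notin S$. If $a$ is kept, the dropped mass is at most $V\pi_a\le Vx$. Thus $\pi_a\ge(1-Vx)\mu_a$, which also holds if $a$ is dropped. It follows that

$$
\langle h,\pi-\mu\rangle\ge(x-w)_+-Cxw,\qquad|\langle h,\pi-\mu\rangle|\le Cx.
$$

Write $\theta-J=\mathbb E_\mu(\theta-r)_+-\mathbb E_\mu(r-\theta)_+$. The first expectation lies in $[cD,1]$ and the second is at most $U$. The third term is therefore at least $cD(x-w)_+-Cxw-CxU$. Since $xD\le w+D(x-w)_+$, we obtain (9).

Now insert (6) into (9). Choose $B$ and $K$ large and $x_0$ small, and put $\epsilon=\nu+\varepsilon$. This sequence is thin at $s$ by Lemma 2, and

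$$
\mathbb E_tX\ge d(cR-Cx\epsilon-Cf).
$$

Advantages vanish when all rewards equal $\theta$, so

$$
\mathbb E_tX^2\le Cd\big(w+x^2(u+w+\nu+D+U)\big)\le Cd(R+x\epsilon).
$$

As $X$ is bounded, $e^{-\lambda X}\le1-\lambda X+\lambda^2X^2$ for small $\lambda$. Fixing $\lambda$ small enough and summing over $b$ gives

$$
\mathbb E_t\Phi_{t+1}\le\Phi_t\big(1-cdR+Cdx\epsilon+Cdf\big).
$$

Apply (S2) to the top token of $W$ if it is kept, and (S3) followed by (S2) if it is dropped. Either way, $x^\beta\le C(w+u+\nu)$. If $\epsilon$ is at most a sufficiently small constant times $w+u$, then $cdR/2$ absorbs $Cdx\epsilon$. Otherwise $x\le C\epsilon^{1/\beta}$. Hence, for large $t$ with $x_t\le x_0$,

$$
\mathbb E_t\Phi_{t+1}\le\Phi_t(1-cd_tw_t+\zeta_t),\qquad\zeta_t=Cd_t\big(\epsilon_t^{1+1/\beta}+f_t\big), \tag{10}
$$

and $\sum_t\zeta_t<\infty$.

**Step 3: convergence and rate.** By (8), there is $\phi_0>0$ such that $\Phi<\phi_0$ implies $x\le x_0$. By (10) and (M2), $\min(\Phi_t,\phi_0)$ converges. Step 1 and (8) force its limit to be zero. So $w_t\le Vx_t\to0$, and (10) holds for all large $t$.

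The positive martingale $\Phi_t/\prod_{j<t}(\mathbb E_j\Phi_{j+1}/\Phi_j)$ is almost surely bounded. With $m_t=\sum_{j<t}d_jw_j$, (10) gives $\Phi_t=O(e^{-cm_t})$. Then (8) gives $w_t=O(e^{-cm_t})$, with a different $c$. Since $m_{t+1}-m_t\le w_t\le1$, we get $m_t=O(\log t)$ and

$$
\sum_td_tw_t^{1+\gamma}=\sum_t(m_{t+1}-m_t)\,O(e^{-c\gamma m_t})<\infty.
$$

Thus $s$ is full. $\square$

### A.5 Proof of Theorem 1

Let $\theta$ be the highest reward with $\limsup_t\mu_t(r=\theta)>0$. Then $U_t\to0$, and by Lemma 3 the root is full. In particular $D_t$ tends to zero and is thin at the root.

**Lemma 4.** *Almost surely $\theta=r^*$.*

*Proof.* Suppose $\theta<r^*$. Consider the live nodes that can reach a reward above $\theta$ but at which $\mu_t(r>\theta\mid s)$ does not tend to one. The root is such a node and no leaf is. Let $s$ be a deepest one. Lemma 3, applied to the next reward value above $\theta$, gives $\mu_t(r>\theta\mid s)\to0$.

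Let $P$ now be the tokens at $s$ that can reach a reward above $\theta$. Every live $sa$ with $a\in P$ has $\mu_t(r>\theta\mid sa)\to1$, so $\phi_t:=\mu_t(P\mid s)\to0$. Put $g_t=\sum_{j<t}d_j\phi_j$ and $N=\sum_{i:\,s\prec y_i}A_i$. Then

$$
\Delta z_a=\sum_{i:\,sa\preceq y_i}A_i-\pi_aN.
$$

*The drift against $P$ is negligible.* A sample with positive advantage either exceeds $\theta$ or shares its group with a reward below $\theta$. Hence $\mathbb E_tN_+\le Cd(\phi+D)$.

If $\phi>0$, the top token of $P$ is kept, so $\pi(P)\le V\phi^{1/\beta}$. If $\phi=0$, (S3) gives a kept token of $\pi$-probability at least $\pi(P)/V$ that leads only to rewards below $\theta$. Then $d(\pi(P)/V)^\beta\le D$, so $d\pi(P)\le VD^{1/\beta}$. In both cases

$$
\pi(P)\,\mathbb E_tN_+\le C\big(d\phi^{1+1/\beta}+D^{1+1/\beta}\big).
$$

Since $\phi\to0$ and $D$ is thin at the root, (M1) gives

$$
\sum_{j<t}\pi_j(P)(N_j)_+=o(g_t)+O(1). \tag{11}
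$$

*The logits at $s$ are bounded.* For live $sa$ with $a\in P$, a sample through $sa$ exceeds $\theta$ while the others do not, with probability tending to one. Its mean advantage is eventually at least $c$. Children that are not live contribute $O(1)$. By (M1) and (11),

$$
\sum_{a\in P}z_{t,a}\ge cg_t-O(1). \tag{12}
$$

In particular $\max_Pz_t$ is bounded below.

Fix $K>0$ and any token $b$. At times when $z_b\le\max_Pz-K$, we have $\mu_b\le e^{-K}\phi$ and $\pi_b\le\pi(P)$. By (M1) and (11), the total decrease of $z_b$ at such times before $t$ is at most $Ce^{-K}g_t+o(g_t)+O(1)$. Every time at which $z_b$ is below a certain finite level is such a time. Therefore

$$
z_{t,b}\ge-Ce^{-K}g_t-o(g_t)-O(1). \tag{13}
$$

Add (12) to (13) for all $b\notin P$, and take $K$ large. The logits sum to zero, so $g_t$ is bounded. By (13), all logits at $s$ are then bounded below, and hence bounded.

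*Bounded logits are impossible.* All $\pi_a$, and all kept $\mu_a$, are now bounded away from zero. Since $\phi_t\to0$, eventually no token of $P$ is kept. By (S3), some kept token then leads only to rewards below $\theta$.

A sample through $s$ thus has reward at most $\theta$, and strictly less with probability bounded away from zero. The other samples all have reward $\theta$ with probability tending to one. So eventually $\mathbb E_tN\le-\kappa d_t$ for some random $\kappa>0$.

For $a\in P$, the increment $\Delta z_a=-\pi_aN$ has mean at least a positive multiple of $d_t$, and second moment at most $Cd_t$. As $\sum_td_t=\infty$, (M1) gives $z_{t,a}\to\infty$, a contradiction. $\square$

Hence the root is full for $\theta=r^*$. This gives $\mu_t(r=r^*)\to1$ and $\sum_{j<t}D_j=O(\log t)$, and (M1) turns the latter into the bound on samples. For each suboptimal $y$, (S2) and (3) give $\pi_t(y)^\beta\le\tau_t(y)\le D_t\to0$. This proves Theorem 1. $\square$

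### A.6 Proof of Theorem 2

Every kept token has $\mu_a\ge\delta:=\max(1-p,p_{\min})/V$. Every response in the support therefore has probability at least $\delta^L$. Let $\theta$ be the highest reward that appears in the support infinitely often, and consider only times after higher rewards have disappeared.

We show by induction from the leaves that each live node is eventually *pure*: either $\mu_t(r=\theta\mid s)=1$ for all large $t$, or $\mu_t(r<\theta\mid s)=1$ for all large $t$. At the root this proves the theorem.

At a live prefix $s$, tokens whose children are not live are eventually dropped. Let $P$ be the tokens leading to live children of the first kind, and $W$ the rest. The claim is immediate if $W$ is empty or if $P$ is eventually never kept. It also holds if only finitely many informative groups visit $s$. The subtree is then eventually fixed, and two rewards in its support would produce infinitely many informative visits.

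Otherwise, start at a late time when the top token $a$ of $P$ is kept. With probability at least $\delta^{LG}$, the next informative visit consists of one response through $sa$ and $G-1$ copies of a response with lower reward. It moves $z(s)$ by $\alpha(e_a-\pi)$ or by $\alpha(e_a-e_b)$ with $b\ne a$. Either move raises $z_a-z_{a'}$ by at least $\alpha_-(1-\pi_a)$ for every $a'\ne a$.

The token $a$ stays kept. This is clear for top-$k$ and min-$p$. For top-$p$, let $I$ be the tokens ranked above $a$ before the move, and $I'$ the rest of the top $k$. After the move, the renormalized mass above $a$ is at most $\tau(I)/\tau(I\cup I')$, so it suffices that $\tau(I)/\tau(I')$ does not increase. Under the first move, every increment in $I$ is at most every increment in $I'$. Under the second, the total weight $\sum e^{\beta z}$ of $I$ cannot rise. That of $I'$ cannot fall, because $b\in I'$ implies $z_b\le z_a$.

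A bounded number of consecutive such moves gives $z_a-\max_Wz>V\log(1/\delta)$. There are infinitely many opportunities, so by (M3) this happens at arbitrarily late times. At such a time,

$$
\sum_{a'\in P}(z_{a'}-z_b)_+>V\log(1/\delta)\qquad\text{for all }b\in W. \tag{14}
$$

Inequality (14) implies $\mu_b<\delta$, so no token of $W$ is kept. Every sampled token then lies in $S=\{a'\in P:z_{a'}\ge z_b\}$ and has $A_i\ge0$. The left side of (14) changes by at least

$$
\sum_{i:\,s\prec y_i}A_i\big(1-\pi(S)+|S|\pi_b\big)\ge0.
$$

So (14) persists, and $s$ is pure. $\square$

### A.7 Proof of Proposition 1

At the root, token $a$ ends the response with reward $3/4$. Token $b$ leads to a prefix with six final tokens: $o$ with reward $1$, and $w_0,\dots,w_4$ with reward $0$.

Evaluate (2) in the limit $\pi(a)=\pi(w_0\mid b)=1$. There $J\ge3/8$, and the value of $b$ is $\epsilon/6<3/4$, so $z_a-z_b$ has positive drift. With $\kappa=\eta(G-1)\epsilon^2/12$, the drifts after $b$ are

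$$
\kappa(1-J)\ \text{ for }o,\qquad-\kappa J\ \text{ for }w_1,\dots,w_4,\qquad\kappa(5J-1)\ \text{ for }w_0.
$$

Since $J>1/3$, the lead of $w_0$ over each other token also has positive drift.

By continuity, these six gaps all have drift at least $c$ while they all exceed some $M_0$. Their increments are bounded. So for small $\lambda$, each $e^{-\lambda\,\mathrm{gap}}$ is a supermartingale until the process leaves this region. If all gaps start at $M_0+M$, the probability of leaving is at most $6e^{-\lambda M}$, which is below $0.01$ for large $M$. On the complementary event, (M1) sends every gap to infinity, and $\pi_t(a)\to1$. $\square$

### A.8 Proof of Theorem 3

Part 1 follows from Theorem 1, as does the upper bound in part 3.

**Every exit from the optimal path is used $\Omega(\log t)$ times.** Fix $s\prec y^*$ and a token $b$ that leaves $y^*$. Let $n_t$ count the samples through $sb$ before time $t$, and let $N_t=O(\log t)$ count the informative groups.

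Two facts hold for any token $a$ at $s$. First, by (M1), it is sampled at most $2n_t+O(1)$ times before $t$ while $z_a\le z_b$. Second, when $z_a\le-\log(1+N_t)$, we have $\pi_a\le1/(1+N_t)$, so the terms $-A_i\pi_a$ at such times lower $z_a$ by $O(1)$ in total.

Apply these facts first to $a=b$ and then to every other token. They give

$$
\min_{j\le t}z_{j,a}\ge-Cn_t-\log(1+N_t)-O(1).
$$

The logits sum to zero, so $\mu_j(b\mid s)\ge\kappa e^{-Cn_t}(\log t)^{-C}$ for large $t$ and all $j\le t$, with a random $\kappa>0$. Since $\mu_j(s)\to1$, (M1) yields

$$
n_t+O(1)\ge c\kappa\,t\,e^{-Cn_t}(\log t)^{-C}.
$$

Hence $n_t=\Omega(\log t)$.

**Off the optimal path, every token gets a constant share.** Thinness at the root gives $\sum_t\mu_t(r<r^*)^2<\infty$. So eventually no group contains two suboptimal responses. Each later visit to a prefix $s$ off the optimal path moves its logits by $\alpha(\pi-e_a)$, where $a$ has law $\mu(\cdot\mid s)$ and $\alpha\in[\alpha_-,\alpha_+]$.

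To avoid conditioning on the future, start at a deterministic time and index the visits to $s$ by $j$. If a visit ever contains two suboptimal responses, or if visits cease, continue with fresh moves of the form above. This auxiliary chain always has the stated law. When $s$ is live, it agrees with the true chain for some starting time.

For any $\lambda>0$, (S1) gives

$$
\mathbb E_j\Delta e^{-\lambda z_a}\le e^{-\lambda z_a}\big(C\pi_a^\beta-c\pi_a\big)\le C'-\tfrac c2\,\pi_ae^{-\lambda z_a}.
$$

The last step uses $\beta>1$ when $\pi_a$ is small, and $z_a\ge\log\pi_a$ otherwise. Put $m=-\min_az_a$. The lowest token has $\pi_a\ge e^{-Vm}/V$, so $\Psi_\lambda=\sum_ae^{-\lambda z_a}$ satisfies

$$
\mathbb E_j\Delta\Psi_\lambda\le C-ce^{(\lambda-V)m_j}. \tag{15}
$$

Taking $\lambda=3V+2$ gives $\sum_{j\le n}\mathbb Ee^{2(V+1)m_j}=O(n)$. The martingale increments of $\Psi_{V+1}$ are bounded by $Ce^{(V+1)m_j}$, so their variances divided by $j^2$ are summable. Their partial sums are therefore $o(n)$ almost surely. Taking $\lambda=V+1$ in (15) now gives

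$$
\limsup_n\frac1n\sum_{j\le n}e^{m_j}\le C.
$$

So, asymptotically, at least half the visits find the logits in a fixed bounded set. On that set the entropy and every $\mu_a$ are bounded below. By (M1), every token receives a positive fraction of the visits. Induction down the tree, starting from the exits, proves parts 2 and 3. $\square$

**Example: exact sampling explores less.** Take $T=1$, no truncation, and constant $\omega$. Let a prefix off the optimal path have two final tokens with different rewards. Let $x$ be the better token's logit lead and $q$ the worse token's probability.

The increment of $x$ has mean at least $cdq(1-q)$ and second moment at most $Cdq(1-q)$. By (M1),

$$
x_t\ge c\sum_{j<t}d_jq_j(1-q_j)-O(1).
$$

Thus $1-q_t$ is bounded away from zero. With $m_t=\sum_{j<t}d_jq_j$, it follows that $q_t=O(e^{-\kappa m_t})$ for a random $\kappa>0$. Hence $m_t=O\big(\log(2+\sum_{j<t}d_j)\big)$, which is $O(\log\log t)$ by Theorem 1. By (M1), the same bound holds for the number of samples of the worse response.
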